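# Connected Facets and Extension Complexity in Online Bipartite Matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the polytope of matching probabilities that online policies can achieve in i.i.d. bipartite matching, with $n\ge2$ equally likely node types, $m$ fixed nodes and $T\ge2$ arrivals. Torrico, Ahmed and Toriello proved that a star centered at a type defines a facet if it has fewer than $T$ leaves. We extend their theorem from stars to general subgraphs: a subgraph that omits at least one type and has fewer than $T$ fixed nodes is the support of a facet if and only if it is connected. We construct two families of facets that contain the stars, one with 0-1 coefficients, and we list all facets supported on a single fixed node. Finally, for the complete bipartite graph, we prove that every extended formulation has size $2^{\Omega(\min\{n,m,T\})}$. When $n=m=T$, this matches the dynamic programming formulation up to the constant in the exponent.

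## 1 Introduction

In online bipartite matching, one side of a graph is known from the start, while the nodes of the other side are revealed one by one and must be matched or rejected on arrival. Because of the application to search advertising, the arriving nodes are called *impressions* and the fixed nodes *ads*. The adversarial version goes back to [8], and the version with i.i.d. arrivals from a known distribution to [4]. For the latter, [3] recently proved that the optimal competitive ratio is $1-e^{1-e}$, matching the bound of [1], and [10] showed that computing the value of an optimal policy is APX-hard.

Much less is known about the polytope $Q$ of achievable matching probabilities. Its study began with Torrico, Ahmed and Toriello [12]. Their main polyhedral theorem states that the *left-star* inequality of one impression type and a set $J$ of adjacent ads defines a facet when $|J|<T$. Every facet they prove is supported on a star, although they found others by computer in a small instance. Torrico and Toriello [13] then introduced a stronger, time-indexed relaxation. They obtained facets of the time-indexed polytope from complete bipartite subgraphs and asked about inequalities based on other subgraphs. Another line of work uses constraints that hold even for the offline optimum, such as the natural LP of [6].

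- Our **first contribution** extends the left-star theorem to general subgraphs. Among subgraphs that omit at least one type and have fewer than $T$ ads, the supports of facets are exactly the connected ones (Theorem 3.1). For the complete bipartite graph with $T\ge m\ge2$, this gives at least $2^{(n-2)(m-2)}$ facets, compared with at most $n2^m+m$ in [12].

- Our **second contribution** is to construct facets. We give a 0-1 family and a weighted family, both containing the left-stars (Theorems 3.3 and 3.6), and we list all facets supported on one ad (Theorem 3.7). Already the 0-1 facet on a 6-cycle cuts off a point that satisfies all inequalities of [13] and all inequalities valid for the offline problem.

- Our **third contribution** is an unconditional lower bound on exact formulations. For the complete bipartite graph, $Q$ has extension complexity $2^{\Omega(\min\{n,m,T\})}$, and the answer is $2^{\Theta(n)}$ when $n=m=T$ (Corollary 5.2). We know of no earlier superpolynomial bound for $Q$.

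Section 2 sets up the model, and Section 3 contains the facet results. Section 4 turns facets into policies. Section 5 proves the lower bound, and Section 6 lists what remains open.

## 2 Model Description and Formulation

Let $N$ be a set of $n\ge2$ impression types, $V$ a set of $m$ ads, and $E\subseteq N\times V$. We write $\Gamma(\cdot)$ for neighborhoods. There are $T\ge2$ stages, numbered downward from $T$ to $1$. In each stage an independent uniform type $\eta\in N$ appears, and a policy either matches it to a free neighbor or discards it. Policies may be randomized.

For a policy, let $z_{ij}$ be the probability that ad $j$ is matched to an impression of type $i$. The set $Q\subseteq\mathbb R^E$ of these vectors is a full-dimensional polytope. It is a projection of the state-action LP of the dynamic program, which has $O(Tnm2^m)$ inequalities [12]. With $B(t,p)$ denoting a binomial random variable, the left-star inequalities are

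$$\sum_{j\in J}z_{ij}\le \mathbb E[\min\{|J|,B(T,1/n)\}],\qquad i\in N,\ J\subseteq\Gamma(i).\tag{1}$$

They define facets for $1\le|J|<T$ [12, Theorem 3.4].

For $w\in\mathbb R^E$, let $R(w)=\max_{z\in Q}w\cdot z$, and let $\Phi(w)$ be the face on which this maximum is attained. Let $u_t(S)$ be the optimal expected weight when $t$ arrivals remain and $S$ is the set of free ads. The *price* of $j\in S$ is

$$\Delta_t(S,j)=u_t(S)-u_t(S\setminus j)\ge0.$$

In state $(t,i,S)$, matching $i$ to $j$ has *gain* $w_{ij}-\Delta_{t-1}(S,j)$, and discarding has gain zero. Then $u_0=0$, $R(w)=u_T(V)$, and

$$u_t(S)=u_{t-1}(S)+\frac1n\sum_{i\in N}\max\Big\{0,\ \max_{j\in S\cap\Gamma(i)}\big(w_{ij}-\Delta_{t-1}(S,j)\big)\Big\}.\tag{2}$$

An action of maximum gain is *$w$-optimal*. A state is *$w$-reachable* if some sequence of arrivals and $w$-optimal actions leads to it. The next lemma is standard, and it lets us prove facets by examining ties between actions.

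**Lemma 2.1.** *We have $\Phi(w)\subseteq\Phi(w')$ if and only if every $w$-optimal action in every $w$-reachable state is $w'$-optimal. For $w\neq0$, the face $\Phi(w)$ is a facet if and only if every such $w'$ is a multiple of $w$.*

*Proof.* By (2), $R(w)-w\cdot z$ is the expected sum, over all stages, of the maximum gain minus the gain of the action taken. So a policy is optimal exactly when it almost surely takes only $w$-optimal actions. The policy that chooses uniformly among these actions takes each of them, in each reachable state, with positive probability. This proves the first claim. The second holds because $Q$ is full-dimensional. □

**Lemma 2.2.** *Let $w\ge0$ and $j\in S$.*

*(a) Suppose an optimal policy for $t$ arrivals and free set $S$ never collects more than $c$ at ad $j$. Then $\Delta_t(S,j)\le c$. If $\Gamma(j)\ne N$, then $\Delta_t(S,j)\le(1-n^{-t})c$.*

*(b) For every $i\in\Gamma(j)$, we have $\Delta_t(S,j)\ge w_{ij}\,\mathbb P(B(t,1/n)\ge|\Gamma(i)|)$.*

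*Proof.* For (a), simulate the policy from $S\setminus j$ and discard the impression it would match to $j$. The loss is at most $c$, and it is zero if all $t$ arrivals are non-neighbors of $j$.

For (b), run an optimal policy for $S\setminus j$ and give $j$ to the first copy of $i$ that it discards. Such a copy exists whenever $i$ appears $|\Gamma(i)|$ times. □

## 3 Facets of the Projected Polytope

The *support* of a facet is the set of edges with a nonzero coefficient in its inequality. For a nonempty set $F\subseteq E$, let $F(i)=\{j:(i,j)\in F\}$, let $\mathbf 1_F$ be its incidence vector, and let $I$ and $J$ be the sets of types and ads that it covers. We use two conditions.

**(A)** Every $i\in I$ has $|F(i)|<T$, and there is a type $i^*\in N$ with $F(i^*)\cap F(i)=\varnothing$.

**(B)** The graph on $I$ that joins $i$ and $i'$ when $F(i)\cap F(i')\ne\varnothing$ and $|F(i)\cup F(i')|<T$ is connected.

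Both hold if $F$ is connected, $I\ne N$ and $|J|<T$. They also hold for many spanning subgraphs, including the full edge sets of the cycles and regular graphs tested in [12].

**Theorem 3.1.** *The support of every facet of $Q$ is connected. If $F$ satisfies (A) and (B), then every facet containing $\Phi(\mathbf 1_F)$ has the form*

$$\sum_{i\in I}a_i\sum_{j\in F(i)}z_{ij}\le b,\qquad a_i>0\ \text{ for all } i\in I.\tag{3}$$

*In particular, a nonempty set $F$ with $I\neq N$ and $|J|<T$ is the support of a facet if and only if it is connected.*

*Proof.* Let $w$ define a facet. If $w_e<0$, no optimal policy uses $e$, so the facet is $z_e=0$. Suppose now that $w=w^1+w^2$, where $w^1,w^2\ge0$ are nonzero and have node-disjoint supports. Optimal policies for $w^1$ and $w^2$ can be run side by side, so $R(w)=R(w^1)+R(w^2)$. Then $\Phi(w)\subseteq\Phi(w^1)$, contradicting Lemma 2.1. Hence the support is connected.

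For the second claim, let $w=\mathbf 1_F$. All prices lie in $[0,1]$ by Lemma 2.2(a). So there is a deterministic optimal policy $\pi$ that uses only edges of $F$ and matches $i$ whenever $F(i)$ contains a free ad. Let $w'\ne0$ satisfy $\Phi(w)\subseteq\Phi(w')$. We apply Lemma 2.1 along three arrival sequences.

- Let $(i,j)\in E\setminus F$, and let $i$ appear $T$ times. In the last stage, $\pi$ has used all of $F(i)$, and $j$ is free. Matching to $j$ and discarding are both $w$-optimal, so $w'_{ij}=0$.

- Let $i\in I$, and let $i^*$ appear $T-1$ times, followed by $i$. In the last stage all of $F(i)$ is free, and each of these ads is a $w$-optimal choice. So $w'_{ij}$ has a common value $a_i\ge0$ for $j\in F(i)$.

- Suppose $i$ and $i'$ are joined in (B), with $a_i>0=a_{i'}$. Simulate $\pi$ without carrying out its matches of $i'$. If $\pi$ discards $i$ in the last stage while an ad of $F(i)$ is actually free, use that ad. This policy never collects less $w'$-weight than $\pi$.

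  Now let $i'$ appear $|F(i')|$ times, followed only by copies of $i$. Since $|F(i)\cup F(i')|<T$, the simulated $\pi$ exhausts $F(i)$ before the last stage, while the ads in $F(i)\cap F(i')$ are actually free. The new policy is strictly better on this sequence. This contradicts the $w'$-optimality of $\pi$.

Some $a_i$ is positive, so by (B) all of them are. Finally, $\Phi(\mathbf 1_F)$ is a nonempty proper face and therefore lies in some facet. □

For $F=\{i\}\times J$ there is only one inequality (3) up to scaling, so $\Phi(\mathbf 1_F)$ is itself a facet. This is the left-star theorem of [12].

For the count in the introduction, take $E=N\times V$ and $T\ge m\ge2$, and fix $n-1$ types and $m-1$ ads. Include all edges between these nodes at one chosen type and at one chosen ad. The other $(n-2)(m-2)$ edges between them can be selected freely, and each selection supports a different facet.

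The derivation of (1) only counts arrivals, so it also applies to a decision maker who sees the whole sequence in advance. Call such an inequality *offline-valid*. When $I\ne N$, arguments of this kind yield no further facets.

**Proposition 3.2.** *Suppose $w\ge0$ defines an offline-valid facet of $Q$ whose support has $I\ne N$. Then it is a left-star inequality.*

*Proof.* By assumption, $R(w)$ equals the expected weight of a maximum-weight offline matching. So every optimal policy builds such a matching on every arrival sequence. Completing a prefix with copies of a type outside $I$ shows that the policy holds a maximum-weight matching after every prefix. The weight collected in each stage therefore depends only on the arrivals. Hence $\sum_jw_{ij}z_{ij}$ is constant on the facet for each $i$, which forces $|I|=1$.

Write $w$ as a positive combination of the incidence vectors of its nested level sets. Assigning ads in order of non-increasing weight makes (1) tight for all these sets at once. So $\Phi(w)$ lies in each of their faces, and Lemma 2.1 completes the proof. □

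The hypothesis $|J|<T$ in Theorem 3.1 cannot be relaxed to $|J|\le T$. By the last paragraph of this proof, a facet with support $\{i\}\times J$ must be (1). When $|J|=T$ and $J\neq\Gamma(i)$, that inequality is dominated by $\sum_{j\in\Gamma(i)}z_{ij}\le T/n$.

We now construct facets, beginning with a 0-1 family. Let $J\subseteq V$ with $|J|=r$, and let $2\le d\le r$. Suppose there are distinct types $i_D$ with $D\subseteq\Gamma(i_D)$, one for each $d$-subset $D$ of $J$. Let $Y_0=0$, and let $Y_t$ increase by one with probability $\big(\binom rd-\binom{Y_t}d\big)/n$ and otherwise stay unchanged. The *clique inequality* is

$$\sum_D\sum_{j\in D}z_{i_Dj}\le\mathbb E[Y_T].\tag{4}$$

The case $d=r$ is (1).

**Theorem 3.3.** *If $d<T$ and $\binom rd<n$, then (4) defines a facet of $Q$.*

*Proof.* Let $F$ be the support of (4) and $w=\mathbf 1_F$. By symmetry, $u_t(S)$ depends only on $|S\cap J|$, and prices are at most one. So matching $i_D$ to any free ad of $D$ is optimal. Under such a policy the number of used ads evolves as $Y_t$, which gives $R(w)=\mathbb E[Y_T]$.

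Let $\Phi(w)\subseteq\Phi(w')$. The first two bullets in the proof of Theorem 3.1 use only (A), which holds here. So $w'$ vanishes outside $F$ and has a common value $a_D\ge0$ on the edges of $F$ at $i_D$.

Take $U\subseteq J$ with $|U|=d-1$, and distinct $j,j'\in J\setminus U$. Since $d-1\le T-2$ and some type lies outside $I$, we can reach stage 2 with $S=V\setminus U$. There, a type $i_D$ with $j,j'\in D$ may optimally take either ad. So the two ads have the same price under $w'$, that is,

$$a_{U\cup j}/n=a_{U\cup j'}/n.$$

Any two $d$-subsets are connected by such exchanges, so $w'$ is a multiple of $w$. □

The smallest new case is $r=3$, $d=2$, where $F$ is a 6-cycle. To compare it with [13], let $z^t_{ij}$ be the probability of matching $i$ to $j$ in stage $t$. Every inequality in that paper has the form

$$\sum_t\sum_ic_i^t\sum_{j\in J'}z_{ij}^t\le b\tag{5}$$

for some $J'\subseteq V$, and is valid for all policies on the complete graph $N\times V$.

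**Proposition 3.4.** *Let $r=3$, $d=2$, $n\ge4$ and $T\ge3$. There is a vector $(\hat z^t)\ge0$, supported on $F$, that satisfies every valid inequality (5). Its sum $\sum_t\hat z^t$ satisfies every offline-valid inequality and violates (4).*

*Proof.* Let $\pi$ match each $i_D$ to a uniformly chosen free ad of $D$. This policy makes (4) tight. Let $\mathcal E$ be the event that none of the three types appears before stage 3. Given $\mathcal E$, each edge of $F$ is used with probability $1/(2n)$ in each of stages 3 and 2, and with probability $(1-3/n^2)/(2n)$ in stage 1.

Define $\hat z^t$ from the probabilities of $\pi$ by replacing $1-3/n^2$ with $1-2/n^2$ on $\mathcal E$. Then (4) is violated. On $\mathcal E$, a uniformly random maximum offline matching loses an impression only if one type appears three times. It thus uses each edge with total probability $(3-1/n^2)/(2n)$. So $\sum_t\hat z^t$ is the midpoint of the vectors of $\pi$ and of an offline rule.

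For (5), it suffices to find, for each $J'\subseteq J$, a policy on $N\times J'$ that reproduces the sums $\sum_{j\in J'}\hat z^t_{ij}$. Outside $\mathcal E$ we simulate $\pi$. On $\mathcal E$ we must accept an arriving $i_D$ in stage $t$ with probability $\rho_t|D\cap J'|/2$, where $\rho_3=\rho_2=1$ and $\rho_1=1-2/n^2$.

- If $|J'|=3$, an ad is always free. The case $J'=\varnothing$ is trivial.
- If $|J'|=1$, the ad is free in each stage with probability at least $1-2/n\ge1/2$, which suffices.
- If $|J'|=2$, both ads are free in stage 2 with probability $1-2/n\ge1/2$. So the two types with $|D\cap J'|=1$ can be accepted in that stage only when both ads are free. Both ads are then gone before stage 1 with probability $2/n^2$, which allows $\rho_1$. □

Our second family has weighted coefficients. Fix $I\times J\subseteq E$ with $I\neq\varnothing$ and $1\le r=|J|<T$. For $a\in\mathbb R^I_+$, put weight $a_i$ on $\{i\}\times J$ and zero elsewhere. Let $X=a_\eta$, where $a_i=0$ for $i\notin I$. Following Derman, Lieberman and Ross [2], define $\tau_t(0)=\infty$, $\tau_0(k)=0$ for $k\ge1$, and

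$$\tau_t(k)=\mathbb E\big[\min\{\max\{X,\tau_{t-1}(k)\},\ \tau_{t-1}(k-1)\}\big].\tag{6}$$

Induction using (2) gives $\tau_t(k+1)\le\tau_{t-1}(k)\le\tau_t(k)$ and $u_t(S)=\sum_{k=1}^{|S\cap J|}\tau_t(k)$. Thus every free ad of $J$ has price $\tau_t(|S\cap J|)$, and

$$\sum_{i\in I}a_i\sum_{j\in J}z_{ij}\le\sum_{k=1}^r\tau_T(k)\tag{7}$$

is valid and tight. To obtain a facet, we set all but one of the coefficients equal to prices. Let

$$\Theta=\{(s,k):1\le k\le r,\ k\le s\le T-1-r+k\}.$$

**Lemma 3.5.** *Fix a nonempty set $A\subseteq I$, values $a_i\ge0$ for $i\in A$, and pairs $(s_i,k_i)\in\Theta$ for $i\in I\setminus A$. The system*

$$a_i=\tau_{s_i}(k_i),\qquad i\in I\setminus A,\tag{8}$$

*has a unique nonnegative solution, which depends continuously on the fixed values.*

*Proof.* Suppose two vectors agree on $A$ and differ by at most $\delta$ elsewhere. We claim that their values of $\tau_t(k)$, $k\ge1$, differ by at most $(1-n^{-t})\delta$. The expression inside (6) is 1-Lipschitz in the maximum norm, and $\eta\in A$ with probability at least $1/n$. By induction, the difference is at most

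$$\tfrac1n\big(1-n^{-(t-1)}\big)\delta+\big(1-\tfrac1n\big)\delta=(1-n^{-t})\delta.$$

So the right side of (8) is a contraction, uniformly in the fixed values, and it is continuous in those values. □

**Theorem 3.6.** *Let $I\ne N$ and $|J|<T$. Choose $i_0\in I$ and any pairs $(s_i,k_i)\in\Theta$ for $i\in I\setminus i_0$. Let $a$ solve (8) with $A=\{i_0\}$ and $a_{i_0}=1$. Then (7) defines a facet of $Q$ with support $I\times J$.*

*Proof.* The contraction preserves the unit cube, so all coefficients and prices are at most one. By (6), $\tau_s(k)\ge\frac1n\min\{1,\tau_{s-1}(k-1)\}$. This is positive for $k\le s$ by induction, so $a>0$.

It is always optimal to match $i_0$ to any free ad of $J$, and to discard a type outside $I$. Hence every state $(t,i,S)$ with $V\setminus S\subseteq J$ and $|V\setminus S|\le T-t$ is reachable.

Let $\Phi(w')$ contain the face (7). Ties in the last stage with $S=V$ show that $w'$ has a common value $a'_i\ge0$ on $\{i\}\times J$ for $i\in I$, and vanishes at types outside $I$. Ties in the last stage with $S=V\setminus J$ show that it vanishes at ads outside $J$.

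For $i\in I\setminus i_0$, the definition of $\Theta$ makes a state $(s_i+1,i,S)$ with $|S\cap J|=k_i$ reachable. Matching and discarding are tied there. So $a'$ satisfies (8), with prices computed from $a'$. By homogeneity $a'_{i_0}a$ does too, and uniqueness gives $a'=a'_{i_0}a$. □

The case $|I|=1$ is again (1). At the other extreme, $|J|=1$, the coefficients have a closed form and the list is complete.

Fix an ad $j$ and a type $i_0\in\Gamma(j)$. Choose $s_i\in\{0,\dots,T-1\}$ for each $i\in\Gamma(j)\setminus i_0$, with at least one $s_i=0$ if $\Gamma(j)=N$. Put

$$\nu_t=1+|\{i:s_i\ge t\}|,\qquad\delta_t=\prod_{q=1}^{t-1}\Big(1-\frac{\nu_q}n\Big),\qquad\tau_t=\sum_{q=1}^t\delta_q,$$

and consider

$$(\tau_{T-1}+n\delta_T)\,z_{i_0j}+\sum_{i\in\Gamma(j)\setminus i_0}\tau_{s_i}z_{ij}\le\tau_T.\tag{9}$$

**Theorem 3.7.** *The inequalities (9) define distinct facets. The only other facets supported on the edges at $j$ are the non-negativity constraints and, if $\Gamma(j)=N$, the constraint $\sum_iz_{ij}\le1$. If every type has at most one neighbor, these inequalities, taken over all ads, describe $Q$ completely.*

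*Proof.* Let $a$ be the coefficient vector of (9). Since $\nu_t<n$ for $t\ge1$, the $\tau_t$ are strictly increasing. We claim that

$$\sum_i(a_i-\tau_{t-1})^+=n\delta_t,\qquad t=1,\dots,T.$$

This is clear for $t=T$. Passing from $t+1$ to $t$ adds $\nu_t\delta_t=n(\delta_t-\delta_{t+1})$ to the left side, which proves the claim. The claim is recursion (6) for $k=1$, so $\tau_t=\tau_t(1)$ and Theorem 3.6 applies. The facets are distinct because $i_0$ has the unique largest coefficient and, by uniqueness of the increasing sequence of prices, each $s_i$ is determined by $a$.

Conversely, let $a\ge0$ define a facet with support $I\times\{j\}$. If $a$ is constant on $N$, the inequality is $\sum_iz_{ij}\le1$, a facet by [12, Proposition 3.2]. Otherwise the prices $\tau_t(1)=\mathbb E[\max\{X,\tau_{t-1}(1)\}]$ stay below $\max_ia_i$ and increase strictly.

Let $A$ consist of the types in $I$ whose coefficient equals none of $\tau_1(1),\dots,\tau_{T-1}(1)$. It contains every type with the largest coefficient. Suppose $|A|\ge2$. Perturb one coefficient in $A$ slightly, and use Lemma 3.5 to restore the equalities for $I\setminus A$. For all $i\in N$ and $0\le t<T$, the sign of $a_i-\tau_t(1)$ is unchanged, so the optimal actions are unchanged. This contradicts Lemma 2.1, and hence $|A|=1$.

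If $I=N$, the smallest coefficient is below $\tau_1(1)$, which gives a second element of $A$. So $I\ne N$, and by uniqueness in Lemma 3.5 the facet is one of (9). The last statement follows because supports are connected. □

An ad of degree $d<n$ therefore supports exactly $dT^{d-1}$ facets besides non-negativity. For $n=T=3$ and $\Gamma(j)=\{1,2\}$, two of them are $2z_{1j}+z_{2j}\le14/9$ and $15z_{1j}+12z_{2j}\le13$. For a single ad, the time-indexed inequalities of [13] already give an exact extended formulation, and Theorem 3.7 identifies its projection.

## 4 Policies Derived from Facets

The dynamic program for maximum cardinality is equivalent to the LP that minimizes $\mathbb E[v_T(\eta,V)]$ over $v\ge0$, with $v_0=0$, subject to

$$v_t(i,S\cup j)-\mathbb E[v_{t-1}(\eta,S)]\ge1,\qquad v_t(i,S)-\mathbb E[v_{t-1}(\eta,S)]\ge0.\tag{10}$$

Here $j\in\Gamma(i)\setminus S$ in the first constraint. In [12], several relaxations are shown, one class at a time, to be dual to restrictions of this LP. The correspondence holds for all our facets, by an argument in the spirit of Lagrangian decomposition (cf. [11]).

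Let $w^1,\dots,w^L\ge0$, and let $v^\ell_t(i,S)$ be the optimal value of state $(t,i,S)$ under weights $w^\ell$.

**Proposition 4.1.** *Restricting (10) to $v=\sum_\ell\lambda_\ell v^\ell$ with $\lambda\ge0$ yields the dual of*

$$\max\Big\{\sum_{e\in E}z_e:\ z\ge0,\ w^\ell\cdot z\le R(w^\ell)\text{ for all }\ell\Big\}.$$

*Proof.* The objective becomes $\sum_\ell\lambda_\ell R(w^\ell)$. Each $v^\ell$ is nonnegative and satisfies the second constraint in (10). It satisfies the first with right side $w^\ell_{ij}$, and equality holds at $t=1$, $S=\varnothing$. So the constraints reduce to $\sum_\ell\lambda_\ell w^\ell_{ij}\ge1$ for $(i,j)\in E$. □

The induced policy selects a free neighbor that minimizes $\sum_\ell\lambda_\ell\Delta^\ell_{t-1}(S,j)$. For the facets (9) the prices do not depend on $S$, so this is a time-dependent ranking policy.

## 5 The Size of Exact Formulations

The *extension complexity* $\operatorname{xc}(P)$ is the least number of inequalities in an LP whose feasible region projects onto $P$. It cannot increase when we pass to a face or to a linear image. The correlation polytope is

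$$\mathrm{COR}(k)=\operatorname{conv}\{\xi\xi^\top:\xi\in\{0,1\}^k\}.$$

Its extension complexity is exponential [5], and more precisely $\operatorname{xc}(\mathrm{COR}(k))\ge1.5^k$ [7, Theorem 1].

We represent a Boolean variable by a pair of ads, as in the hardness reductions of [9, 10]. We read off a probability by comparing two nearby weights, an idea also used in [10] for the prophet secretary problem. The difficulty here is to obtain an exact face with only $O(k)$ nodes, although the arrival order is random. We choose the weights so that, on the event we measure, all variables are set before a random index is selected.

**Theorem 5.1.** *Let $k\ge1$, $n\ge28k+1$, $m\ge8k+1$, $T\ge3k+1$ and $E=N\times V$. Then $\mathrm{COR}(k)$ is a linear image of a face of $Q$.*

*Proof.* The polytope of a subgraph is the face of $Q$ on which the other coordinates vanish. We may therefore work in the following subgraph, leaving all other nodes isolated.

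A *literal* is a pair $\alpha\in[k]\times\{0,1\}$. The ads are $x_\alpha,y_\alpha,p_\alpha$ for each literal, $2k$ *traces*, and one ad $g$. Set

$$K=2k+1,\quad\gamma=k+(2k-1)K^2,\quad M=nK^3,\quad W=2n^{K+1}M,\quad\varepsilon=\frac1{4k+4}.$$

Note that $\gamma+2\le K^3$. The $28k+1$ types and their weights $w$ are as follows.

| Type | Neighbors | Weights |
|---|---|---|
| chooser, for each $l\in[k]$ | $x_{l,0},x_{l,1}$ | $2n^2M$ |
| owner of each $y_\alpha$, each $p_\alpha$, and $g$ | that ad | $nM$ |
| guard, for each $\alpha$ | $p_\alpha$; all traces | $W$; $2n^TW$ |
| two testers, for each $\alpha$ | $\{x_\alpha,y_\alpha\}$ and $\{x_\alpha,p_\alpha\}$, respectively | $n(\gamma+2)$ |
| tester, for each $\alpha$ | $g,x_\alpha$ | $n$ |
| tester, for each $l$ | $g,x_{l,0},x_{l,1}$ | $nK$ |
| tester, for each $\alpha$ | $g,p_\alpha$ | $nK^2$ |
| tester, for each $y$-ad or trace $j$ | $g,j$ | $nK^3$ |
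| observer $o^\pm_{\alpha,s}$, for each $\alpha$, $s\in\{0,1\}$ and sign | $y_\alpha$; $g$; every $p_{q,s'}$ | $M+\gamma+2$; $M+\gamma\pm\frac12$; $M+\varepsilon(2q+\mathbf 1[s'=s])$ |

Tester weights are at most $M$, and observer weights are below $3M/2$. An observer's weights on the $p$-ads are distinct and lie in $(M,M+\frac12)$. We show that $\Phi(w)$ maps onto $\mathrm{COR}(k)$. Steps 1 to 3 concern an arbitrary optimal policy.

*Step 1: actions before stage 2.* By Lemma 2.2(a), choosers and the owners of $y$-ads and $g$ have strictly positive gain from any free neighbor. So they are matched whenever possible. In any stage $t$, a guard's gain from a free trace is at least $2n^TWn^{-(t-1)}>W$. So a guard takes a trace whenever one is free.

Let $t\ge3$. By Lemma 2.2(b), the owners make the price of each free $y$-ad, $p$-ad and $g$ at least $M(2-1/n)\ge3M/2$. The choosers make the price of each free $x$-ad at least $2M$. Hence observers are discarded, and testers can take only traces.

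Suppose in addition that all traces are free.

- If $t>K$, apply Lemma 2.2(b) to the guards, which have degree $K$. Each free $p$-ad has price at least $Wn^{-K}=2nM$, and each trace has price above $M$. So testers and owners of $p$-ads are discarded.
- If $3\le t\le K$, at most $2k$ stages follow, and a trace is free in each of them. An optimal continuation thus never gives a $p$-ad to a guard. By Lemma 2.2(a), each free $p$-ad has price below $nM$, so its owner takes it on arrival.

*Step 2: good sets.* For $\xi\in\{0,1\}^k$ and a literal $\beta$, define

$$S^\xi=V\setminus\{x_{l,\xi_l}:l\in[k]\},\qquad S^{\xi,\beta}=S^\xi\setminus\{p_\alpha:\alpha\ne\beta\}.$$

Call the sets $S^{\xi,\beta}$ *good*. Let $\mu(\xi)$ be the probability that the free set at the start of stage $K$ is $S^\xi$.

By Step 1, that set equals some $S^\xi$ exactly when the following holds in stages $T,\dots,K+1$: every chooser appears once, and no guard and no owner of a $y$-ad or $g$ appears. So $\mu_0=\sum_\xi\mu(\xi)$ is the same for all optimal policies. It is positive because $T-K\ge k$.

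If the free set at the start of stage 2 is $S^{\xi,\beta}$, then all traces have been free throughout. The $2k-1$ used $p$-ads must therefore have been taken by their owners in the $2k-1$ stages $K,\dots,3$. So the free set at stage $K$ was $S^\xi$. Conversely, from $S^\xi$ the arrival of these owners in any order leads to $S^{\xi,\beta}$. Thus

$$\mathbb P\big(\text{the free set at stage 2 is }S^{\xi,\beta}\big)=\mu(\xi)\,\frac{(2k-1)!}{n^{2k-1}}.\tag{11}$$

*Step 3: the observers.* The price in stage 2 is explicit. Namely, $n\Delta_1(S,j)$ is the sum, over all types, of the decrease in their best available weight when $j$ is removed.

Let $c_0$ count the used $x$-ads, $c_1$ the pairs $\{x_{l,0},x_{l,1}\}$ with both ads used, $c_2$ the used $p$-ads, and $c_3$ the used $y$-ads and traces. Put

$$f(S)=c_0+Kc_1+K^2c_2+K^3c_3.$$

Since $c_0,c_1,c_2<K$, a set containing $g$ is good if and only if $f(S)=\gamma$. We compute the gains of $o^\pm_{\alpha,s}$ in stage 2.

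- If $g$ is free, then $\Delta_1(S,g)\ge M+f(S)$, with equality when all $y$-ads are free. In that case the gain from $g$ is $\gamma-f(S)\pm\frac12$. If a $y$-ad is used, then $f(S)\ge\gamma+2$, and the gain is below $-\frac12$ for both signs. So the gain is at most $\gamma+\frac12$ and never lies in $(-\frac12,\frac12)$. It is positive for $o^+_{\alpha,s}$ and negative for $o^-_{\alpha,s}$ exactly when $S$ is good; otherwise the signs agree.

- If $g$ and $y_\alpha$ are free, then $\Delta_1(S,y_\alpha)=M+(\gamma+2)\mathbf 1[x_\alpha\notin S]+8/n$. The last term comes from the four observers with index $\alpha$. So the gain from $y_\alpha$ exceeds $\gamma+1$ if $x_\alpha$ is free, and is negative otherwise.

- Call $p_\beta$ *usable* if $p_\beta$, $x_\beta$, $g$ and some trace are all free. A usable ad has price $M$, so its gain lies in $(0,\frac12)$. For any other free $p$-ad, a tester or a guard raises the price to at least $M+1$, and the gain is negative.

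Therefore $o^\pm_{\alpha,s}$ takes a $p$-ad in stage 2 if and only if some $p$-ad is usable, its gain from $g$ is negative, and $x_\alpha,y_\alpha$ are not both free. It then takes the usable $p$-ad of largest weight. In stage 1, it takes a $p$-ad if and only if one is free and both $y_\alpha$ and $g$ are used. It then takes the free $p$-ad of largest weight.

The two observers $o^\pm_{\alpha,s}$ thus treat the $p$-ads identically, except in stage 2 with a good free set. In $S^{\xi,\beta}$, the observer $o^+_{\alpha,s}$ takes no $p$-ad. The observer $o^-_{\alpha,s}$ takes $p_\beta$ exactly when $x_\alpha$ is used and $x_\beta$ is free.

For $l,q\in[k]$, take $\alpha=(l,1)$ and $\beta=(q,0)$. The last condition then says $\xi_l=\xi_q=1$, and (11) gives

$$\Lambda_{lq}(z):=z_{o^-_{\alpha,0},\,p_\beta}-z_{o^+_{\alpha,0},\,p_\beta}=\frac{(2k-1)!}{n^{2k}}\sum_\xi\mu(\xi)\,\xi_l\xi_q.$$

Hence $\Lambda(\Phi(w))\subseteq\kappa\,\mathrm{COR}(k)$, where $\kappa=\mu_0(2k-1)!/n^{2k}>0$.

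*Step 4: every vertex occurs.* Fix $l$, and let $\sigma$ exchange the indices $(l,0)$ and $(l,1)$ on the $x$-, $y$- and $p$-ads. We prove $u_t(\sigma S)=u_t(S)$ by induction on $t$. By the induction hypothesis, $\sigma$ preserves the prices in (2). It permutes the choosers, owners, guards and testers along with their weights, so their total contribution to (2) is unchanged.

Observers contribute zero for $t\ge3$. For $t\le2$, fix a sign and compare the pair $o^\pm_{\alpha,0},o^\pm_{\alpha,1}$ in $S$ with the pair $o^\pm_{\sigma\alpha,0},o^\pm_{\sigma\alpha,1}$ in $\sigma S$. The condition for taking a $p$-ad does not depend on $s$ and is preserved by $\sigma$. If it fails, the maximum gains agree, since the weights on $y$-ads and $g$ correspond.

If it holds, both observers of a pair choose from the same set of $p$-ads, which have a common price $P$. Let $q$ be the largest variable index in this set, and let $\nu\in\{1,2\}$ be the number of its ads with that index. The total gain of the pair is

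$$2(M-P)+\varepsilon(4q+\nu).$$

Both $q$ and $\nu$ are preserved by $\sigma$, which completes the induction.

If the only used ads are $x$-ads of variables other than $l$, then $\sigma S=S$. In such a state $x_{l,0}$ and $x_{l,1}$ have equal prices, so both are optimal for chooser $l$. Given $\xi$, take an optimal policy that selects $x_{l,\xi_l}$ in all these states. It has $\mu(\xi)=\mu_0$, so $\Lambda(z)=\kappa\,\xi\xi^\top$. By convexity, $\Lambda(\Phi(w))=\kappa\,\mathrm{COR}(k)$. □

**Corollary 5.2.** *For $E=N\times V$,*

$$1.5^{\,\min\{\lfloor(n-1)/28\rfloor,\ \lfloor(m-1)/8\rfloor,\ \lfloor(T-1)/3\rfloor\}}\le\operatorname{xc}(Q)\le O(Tnm2^m).$$

*In particular, $\operatorname{xc}(Q)=2^{\Theta(n)}$ when $n=m=T$. The lower bound also holds for the time-indexed polytope of [13].*

*Proof.* The lower bound follows from Theorem 5.1 and [7], and the upper bound from the state-action LP. The time-indexed polytope projects onto $Q$. □

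## 6 Conclusions

We have extended the left-star theorem of [12] to connected subgraphs, constructed new families of facets, and determined the order of the exponent in the extension complexity of $Q$ for complete graphs with $n=m=T$.

Several questions remain. Our classification of supports does not cover subgraphs that fail (A) or (B). In particular, we do not know whether (B) can be replaced by connectivity of $F$. The lower bound concerns exact formulations and leaves open how well small LPs can approximate $Q$. We also have not tested the new inequalities computationally; the clique inequalities on 6-cycles are a natural first candidate.
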